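\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\vh}{\boldsymbol{h}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\dL}{\,d\mathcal{L}}
\newcommand{\dR}{\,d\mathcal{R}}
\newcommand{\kmag}{\kappa_{\rm mag}}
\newcommand{\up}{\Upsilon}
\newcommand{\Om}{\Omega}
\newcommand{\la}{\lambda}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dv}{div}

\title{On Zermelo-like problems: the Hopf theorem from two test functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Serres' version of the E.~Hopf theorem for Zermelo and co-Zermelo problems on closed surfaces, with drift of norm less than one. In the absence of conjugate points, the average of the index form over all extremals is a non-negative quadratic form on smooth functions. Evaluating it at two explicit functions gives both total curvature inequalities together with their equality cases. The limit solution of the Riccati equation, on which Hopf's method rests, is not needed. The Gauss--Bonnet inequality comes out of the same computation.
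\end{abstract}

\section{Introduction}

This paper is concerned with time-optimal control problems without conjugate points on a closed surface $M$. E.~Hopf \cite{Hopf} proved that a closed Riemannian surface without conjugate points has non-positive total curvature, and is flat if this total is zero. Serres \cite{Serres} extended the result to the control curvature $\kappa$ of systems whose admissible velocities form strongly convex curves around the origin. He then applied it to Zermelo and co-Zermelo problems, whose drift we always take of norm less than one. These problems carry a second, magnetic, curvature. His main theorem says that without conjugate points both total curvatures are non-positive, and that the problem is flat when they vanish. On a torus it follows that the metric of the co-Zermelo problem is flat and its drift is closed.

The proof in \cite{Serres} uses Hopf's method. One constructs a solution of the Riccati equation as a monotone limit along each extremal. One checks that it is finite, invariant, measurable and bounded, and then integrates the equation over the phase space, although the solution may be discontinuous. For the magnetic curvature the solution is carried through a change of time and integrated again. Green's theorem in higher dimension \cite{Green58} and the recent versions for magnetic systems \cite{AMT} and thermostats \cite{EM} rest on the same limit construction.

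Our first goal is to remove this construction. Let $\vh$ be the Hamiltonian field on the level $\HH$ of the maximized Hamiltonian, and consider
\[
Q(f)=\int_\HH\big((\vh f)^2-\kappa f^2\big)\dL,\qquad f\in C^\infty(\HH).
\]
If there are no conjugate points, averaging the index inequality on a finite interval shows that $Q\ge0$. A zero of $Q$ is then a minimum, so it satisfies $\vh^2f+\kappa f=0$. This is Proposition~\ref{positivity}. The choice $f=1$ gives the Hopf theorem for control systems, equality case included (Theorem~\ref{hopf}). Only smooth functions on compact sets are integrated.

Our second goal is to obtain the results on Zermelo-like problems from one more test function. For a co-Zermelo problem there is an explicit $\psi>0$ such that $-Q(\psi)$ is the total magnetic curvature (Proposition~\ref{key}). This identity gives the Gauss--Bonnet inequality of \cite{Serres} (Theorem~\ref{GB}), and together with $Q\ge 0$ it gives the main theorem (Theorem~\ref{main}) and its corollaries on tori. No lemma of \cite{Serres} is assumed. Flatness is derived there when both total curvatures vanish. In \S\ref{question} we add that the vanishing of the total control curvature alone is enough, while that of the magnetic one is not.

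The ingredients have earlier sources. Averaging the index form of a sine function over the Liouville measure is due to Berger and Green \cite{Green63}. Ge and Zhang \cite{GZ} recently inserted a weight depending on the base point, in order to bound the conjugate radius of open manifolds; theirs is the computation closest to ours. For Riemannian surfaces the inequality $Q\ge0$ is \cite[Theorem 3.2(1)]{PSU}, where it is deduced from Hopf's Riccati solution. Rigidity obtained by recognizing a constant function as a minimizer is familiar from Ambarzumian's theorem \cite{Amb}. The magnetic part of Theorem~\ref{main} is also covered by \cite{AMT}; see \cite{Bialy} for tori. What we contribute is the combination of these ideas into a proof of Hopf rigidity, and the use of the test function $\psi$. We have not found this proof in the literature.

\section{Curvature of control systems on surfaces}

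Throughout, all objects are smooth and $M$ is a compact connected surface without boundary. We use the definitions of \cite[Chapter 23]{AS} and \cite[\S2]{Serres}.

Consider the minimum time problem for a system $\dot q=F(q,u)$ on $M$. We assume that the admissible velocities at each point form a strongly convex closed curve surrounding the origin. Put $h(\la)=\max_u\langle\la,F(q,u)\rangle$ for $\la\in T_q^*M$. The level $\HH=h^{-1}(1)$ is compact, and the Liouville one-form restricts to a contact form $\omega$ on it. The Hamiltonian field $\vh$ on $\HH$ is determined by
\[
\omega(\vh)=1,\qquad d\omega(\vh,\cdot)=0 .
\]
Its flow $e^{t\vh}$ preserves $\omega$, hence also the Liouville measure $d\mathcal L=|\omega\wedge d\omega|$. Up to sign, there is a unique field $\vv$ tangent to the fibers of $\HH\to M$ such that
\begin{equation}\label{defv}
L_{\vv}^2\omega=-\omega+b\,L_{\vv}\omega
\end{equation}
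for some function $b$. The \emph{curvature} $\kappa\in C^\infty(\HH)$ is defined by
\begin{equation}\label{defk}
[\vh,[\vv,\vh]]=\kappa\vv .
\end{equation}
It does not depend on the local choice of the sign of $\vv$.

We let vector fields act on functions as derivations, and set
\[
Pf=\vh^2f+\kappa f,\qquad Q(f)=\int_\HH\big((\vh f)^2-\kappa f^2\big)\dL=-\int_\HH f\,Pf\dL .
\]
The last equality, and the symmetry of $P$, follow from the invariance of $d\mathcal L$.

The system is called \emph{flat} if it takes the form $\dot q=F(u)$ in suitable local coordinates and after a feedback. A flat system has $\kappa=0$. Indeed, in such coordinates $\vh$ and $[\vv,\vh]$ are combinations of $\partial_{q_1},\partial_{q_2}$ whose coefficients depend only on the fiber coordinate, so they commute.

\section{Zermelo-like problems}

\subsection{The two problems and their duality}

\begin{definition}
Let $g$ be a Riemannian metric on $M$. The \emph{Zermelo problem} with drift vector field $W$, where $|W|<1$, and the \emph{co-Zermelo problem} with drift one-form $\up$, where $|\up|<1$, are the minimum time problems for
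\[
\dot q=W(q)+u\qquad\text{and}\qquad \dot q=\frac{u}{1+\up(u)},\qquad |u|=1,
\]
respectively. Both are called \emph{Zermelo-like}.
\end{definition}

For the co-Zermelo problem, $h(\la)=1$ means $\max_u\langle\la-\up,u\rangle=1$, so $\HH=\{|\la-\up|=1\}$. Every smooth field of ellipses surrounding the origins of the cotangent planes has this form for exactly one pair $(g,\up)$: the centers give $\up$, and the centered ellipses give $g$.

For the Zermelo problem, $h(\la)=\langle\la,W\rangle+|\la|$, and $\HH$ has the equation
\[
|\la|^2-\langle\la,W\rangle^2+2\langle\la,W\rangle=1 .
\]
Since $|W|<1$, this is a field of ellipses surrounding the origin, centered there exactly when $W=0$. A Zermelo problem therefore has the same Hamiltonian, and the same admissible velocities, as a co-Zermelo problem for another metric. This is the duality of \cite{Serres}; see also \cite{BRS}. From now on $(g,\up)$ denotes the co-Zermelo data of a Zermelo-like problem.

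\subsection{The control curvature and the magnetic curvature}

We take $M$ oriented in all proofs about Zermelo-like problems. The general case follows by passing to the orientation cover, which doubles all integrals and the Euler characteristic $\chi(M)$.

Let $K$ be the Gaussian curvature, $dV_g$ the area form, $J$ the rotation by a right angle, and $S$ the unit tangent bundle of $g$. Functions and forms on $M$ are pulled back to $S$ without change of notation. Let $X$ be the geodesic field and $V$ the generator of the rotations of the fibers. We use the standard structure equations
\[
[V,X]=Z,\qquad [V,Z]=-X,\qquad [X,Z]=KV,
\]
the first of which defines $Z$. At $u\in S$ the fields $X$ and $Z$ project to $u$ and $Ju$. The coframe $(\alpha,\beta,\eta)$ dual to $(X,Z,V)$ satisfies
\[
d\alpha=\eta\wedge\beta,\qquad L_V\alpha=\beta,\qquad L_V\beta=-\alpha,\qquad \alpha\wedge\beta=dV_g .
\]
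The measure $d\mathcal R=|\alpha\wedge\beta\wedge\eta|$ is the area times the angle in the fibers.

Define $\Om$ by $d\up=-\Om\,dV_g$, and define on $S$
\[
\varphi(u)=1+\up(u),\qquad \psi=\sqrt\varphi,\qquad Y=X+\Om V,\qquad \kmag=K+\Om^2-Z\Om .
\]
Here $Y$ generates the magnetic flow of $(g,d\up)$, and $\kmag$ is its \emph{magnetic curvature}. We identify $S$ with $\HH$ by $u\mapsto g(u,\cdot)+\up$.

\begin{proposition}\label{key}
For every co-Zermelo problem on $M$ we have
\begin{equation}\label{objects}
\vh=\varphi^{-1}Y,\qquad d\mathcal L=\varphi\dR,\qquad \vv=\psi V,\qquad \psi^3P\psi=\kmag .
\end{equation}
Consequently,
\begin{equation}\label{Qpsi}
-Q(\psi)=\int_S\kmag\dR=4\pi^2\chi(M)+2\pi\int_M\Om^2\,dV_g .
\end{equation}
\end{proposition}

\begin{proof}
Under our identification,
\[
\omega=\alpha+\up=\varphi\alpha+(V\varphi)\beta,\qquad d\omega=(\eta-\Om\alpha)\wedge\beta .
\]
Thus $Y$ spans the kernel of $d\omega$, $\omega(Y)=\varphi$, and $|\omega\wedge d\omega|=\varphi\dR$. Next, $L_{\psi V}\omega=\psi\beta$ and
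\[
L_{\psi V}^2\omega=-\varphi\alpha+\psi(V\psi)\beta=-\omega+3(V\psi)\,\psi\beta .
\]
So $\vv=\psi V$ satisfies (\ref{defv}), with $b=3V\psi$.

The structure equations give $[V,Y]=Z$ and $[Y,Z]=\kmag V-\Om Y$. We compute modulo multiples of $\vh$, which are preserved by $[\vh,\cdot]$. Then $[\vh,V]\equiv-\psi^{-2}Z$ and $[\vh,Z]\equiv\psi^{-2}\kmag V$. Hence
\[
[\vv,\vh]\equiv\psi^{-1}Z-(\vh\psi)V,\qquad
[\vh,[\vv,\vh]]\equiv\big(\psi^{-3}\kmag-\vh^2\psi\big)V,
\]
where the two terms $\pm\psi^{-2}(\vh\psi)Z$ have cancelled. By (\ref{defk}) the last coefficient equals $\kappa\psi$. This proves (\ref{objects}).

It follows that $\psi P\psi\dL=\kmag\dR$. The function $Z\Om=d\Om(Ju)$ is odd in $u$, so its integral is zero. The classical Gauss--Bonnet formula now gives (\ref{Qpsi}).
\end{proof}

\section{The Gauss--Bonnet inequality}

\begin{theorem}\label{GB}
Every Zermelo-like problem on $M$ satisfies
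\[
\frac1{4\pi^2}\int_\HH\varphi\kappa\dL\ \ge\ \chi(M),
\]
with equality if and only if $\up$ is parallel for $g$. The positive function $\varphi$ is identically one if and only if the problem is Riemannian, and the statement is then the classical Gauss--Bonnet formula.
\end{theorem}

\begin{proof}
By the definition of $Q$, identity (\ref{Qpsi}) reads
\[
\int_\HH\varphi\kappa\dL=4\pi^2\chi(M)+2\pi\int_M\Om^2\,dV_g+\int_\HH(\vh\psi)^2\dL .
\]
This gives the inequality. Equality means that $d\up=0$ and that $X\varphi=(\nabla_u\up)(u)$ vanishes for all $u$. These conditions say that the skew and the symmetric parts of $\nabla\up$ are zero. Finally, $\varphi\equiv1$ means $\up=0$, in which case (\ref{objects}) gives $\kappa=K$ and $d\mathcal L=d\mathcal R$.
\end{proof}

\begin{remark}
In \cite[Proposition 4.5]{Serres} the equality case with non-zero drift is described by a flat metric and a drift of constant norm. Constant norm should be replaced by parallelism. For example, $\frac12(\cos q_2\,dq_1+\sin q_2\,dq_2)$ has constant norm on $\R^2/2\pi\mathbb Z^2$ and is not closed.
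\end{remark}

\section{The Hopf theorem}

\subsection{Conjugate points and the index form}

We return to a general system as in Section 2. Fix $\la\in\HH$, choose $\vv$ continuously along its trajectory, and put
\[
w(t)=(e^{-t\vh})_*\,\vv(e^{t\vh}\la)\in T_\la\HH,\qquad \kappa_t=\kappa(e^{t\vh}\la).
\]
A time $t\ne0$ is \emph{conjugate} if $w(t)$ lies in the plane spanned by $\vv(\la)$ and $\vh(\la)$. The system has \emph{no conjugate points} if there is no such time for any $\la$. The next lemma is Jacobi's classical inequality.

\begin{lemma}\label{index}
Suppose that there are no conjugate points. If $0<t_0<t_1$ and $y$ is a smooth function on $[t_0,t_1]$ vanishing at both ends, then $\int_{t_0}^{t_1}(\dot y^2-\kappa_ty^2)\,dt\ge0$.
\end{lemma}

\begin{proof}
By (\ref{defk}), $\ddot w=-\kappa_tw$. The linear form $d\omega(\vv(\la),\cdot)$ has the plane spanned by $\vv(\la)$ and $\vh(\la)$ as its kernel. So $x(t)=d\omega(\vv(\la),w(t))$ solves $\ddot x+\kappa_tx=0$ and has no zero for $t>0$. Write $y=xz$. Then
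\[
\dot y^2-\kappa_ty^2=x^2\dot z^2+\frac{d}{dt}\big(x\dot xz^2\big),
\]
and the last term integrates to zero.
\end{proof}

\begin{proposition}\label{positivity}
Suppose that there are no conjugate points. Then $Q(f)\ge0$ for every $f\in C^\infty(\HH)$, and $Q(f)=0$ only if $Pf=0$.
\end{proposition}

\begin{proof}
For $\delta>0$, apply Lemma~\ref{index} on $[\pi/\delta,2\pi/\delta]$ to
\[
y(t)=\sin(\delta t)\,f(e^{t\vh}\la),
\]
and integrate over $\la$. Since $d\mathcal L$ is invariant and $\int_\HH f\,\vh f\dL=0$, we get
\[
0\le\int_{\pi/\delta}^{2\pi/\delta}\Big(\sin^2(\delta t)\,Q(f)+\delta^2\cos^2(\delta t)\int_\HH f^2\dL\Big)dt
=\frac{\pi}{2\delta}\Big(Q(f)+\delta^2\int_\HH f^2\dL\Big).
\]
As $\delta$ is arbitrary, $Q(f)\ge0$. If $Q(f)=0$, then for all $\varepsilon>0$
\[
0\le Q(f+\varepsilon Pf)=-2\varepsilon\int_\HH(Pf)^2\dL+\varepsilon^2Q(Pf),
\]
which forces $Pf=0$.
\end{proof}

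\subsection{The two test functions}

The following two theorems contain Theorems 5.1 and 5.2 of \cite{Serres}.

\begin{theorem}\label{hopf}
Consider a control system on $M$ whose admissible velocities form strongly convex closed curves surrounding the origin. If it has no conjugate points, then $\int_\HH\kappa\dL\le0$, and equality holds only if $\kappa\equiv0$.
\end{theorem}

\begin{proof}
Take $f=1$ in Proposition~\ref{positivity}: $Q(1)=-\int_\HH\kappa\dL$ and $P1=\kappa$.
\end{proof}

\begin{theorem}\label{main}
If a co-Zermelo problem on $M$ has no conjugate points, then
\[
\int_\HH\kappa\dL\le0\qquad\text{and}\qquad\int_S\kmag\dR\le0 .
\]
The second integral is zero if and only if $g$ is flat and $\up$ is closed. If both are zero, then $g$ is flat, $\up$ is parallel, and the problem is flat.
\end{theorem}

\begin{proof}
The two integrals are $-Q(1)$ and $-Q(\psi)$, so both are non-positive.

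If the second one is zero, then $P\psi=0$, so $\kmag=0$ by (\ref{objects}). This means $K+\Om^2=d\Om(Ju)$ for every unit vector $u$. Changing $u$ to $-u$ shows that both sides vanish. Thus $\Om$ is constant, and it is zero because $\int_Md\up=0$. Hence $K=0$ as well. The converse is clear from the definition of $\kmag$.

If both integrals are zero, then $\chi(M)=0$ because $g$ is flat, and $\kappa=0$ by Theorem~\ref{hopf}. So equality holds in Theorem~\ref{GB}, and $\up$ is parallel. In Euclidean coordinates for $g$, the velocity $u/(1+\up(u))$ does not depend on $q$. The problem is therefore flat.
\end{proof}

When $M$ is orientable and $g$ is flat, $M$ is a quotient of $\R^2$ by a lattice, so the form $\dot q=F(u)$ just obtained is global.

\begin{coro}\label{torus}
If a co-Zermelo problem on a torus has no conjugate points, then $g$ is flat and $\up$ is closed. Its extremal trajectories are straight lines.
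\end{coro}

\begin{proof}
Since $\chi(M)=0$, the total magnetic curvature is non-negative by (\ref{Qpsi}). It is therefore zero, and Theorem~\ref{main} applies. Then $\vh=\varphi^{-1}X$.
\end{proof}

\begin{coro}
A Zermelo-like problem without conjugate points on a torus is flat if and only if $\int_\HH\kappa\dL=0$.
\end{coro}

\begin{proof}
A flat problem has $\kappa=0$. Conversely, the total magnetic curvature vanishes by Corollary~\ref{torus}, so the last part of Theorem~\ref{main} applies.
\end{proof}

\subsection{Is one vanishing total curvature enough?}\label{question}

For the control curvature the answer is yes, on every closed surface. By Theorem~\ref{hopf}, it suffices to describe the problems with $\kappa\equiv0$. The description below is a special case of known results of Finsler geometry, due to Akbar-Zadeh \cite{AZ} for zero curvature and to Matsumoto \cite{Mat} for Randers metrics. We include a direct proof, whose first step is Akbar-Zadeh's idea. It was not used above.

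\begin{proposition}\label{zero}
A co-Zermelo problem on $M$ has $\kappa\equiv0$ if and only if $g$ is flat and $\up$ is parallel.
\end{proposition}

\begin{proof}
If $g$ is flat and $\up$ is parallel, the problem is flat and $\kappa=0$. Conversely, let $\kappa=0$. For divergences with respect to $d\mathcal L$, we have $\dv\vh=0$ and $\dv\vv=\varphi^{-1}V(\varphi\psi)=3V\psi=b$. Taking the divergence of (\ref{defk}) gives $\vh^2b=0$. Hence $\int_\HH(\vh b)^2\dL=0$, and $Yb=0$.

Put $a=\up(u)$, $c=\up(Ju)$ and $A(u,u')=(\nabla_u\up)(u')$. Then
\[
b=\tfrac32\,c\,(1+a)^{-1/2},\qquad Ya=A(u,u)+\Om c,\qquad Yc=A(u,Ju)-\Om a .
\]
The equation $Yb=0$ reads $2(1+a)Yc=c\,Ya$. Its even and odd parts in $u$ are
\begin{equation}\label{parts}
2A(u,Ju)=\Om(2a^2+c^2),\qquad c\,A(u,u)=2a\big(A(u,Ju)-\Om\big).
\end{equation}
Add the first equation to the same equation written for $Ju$. Since $A(u,Ju)-A(Ju,u)=d\up(u,Ju)=-\Om$, this gives $-2\Om=3\Om|\up|^2$. So $\Om=0$.

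Now (\ref{parts}) gives $A(u,Ju)=0$ and $c\,A(u,u)=0$. At a point where $\up\neq0$, the function $c$ vanishes for only two unit vectors, so $A=0$ there. Thus $\nabla\up=0$ on the support of $\up$, and also off it. Finally $\vh\psi=0$, and (\ref{objects}) gives $K=\kmag=\psi^3P\psi=0$.
\end{proof}

Together with Theorem~\ref{hopf}, this yields the following statement.

\begin{coro}
A Zermelo-like problem without conjugate points on a closed surface is flat if and only if $\int_\HH\kappa\dL=0$.
\end{coro}

For the magnetic curvature the answer is no. On a flat torus take $\up=d\rho$, with $\rho$ non-constant and $|d\rho|<1$. Then $\kmag=0$. The flow of $\vh=\varphi^{-1}X$ is a time change of the flat geodesic flow, so it has no conjugate points. But $\up$ is not parallel, since it vanishes at a maximum of $\rho$ without vanishing identically. By Proposition~\ref{zero}, the problem is not flat.

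\section{Conclusion}

Because the proof works on finite time intervals, it also gives information when conjugate points do occur. Suppose only that no extremal has a conjugate time in $(0,\ell)$. For $\delta>\pi/\ell$, the proofs of Lemma~\ref{index} and Proposition~\ref{positivity} apply to a half-period of a shifted sine contained in $(0,\ell)$. Letting $\delta$ tend to $\pi/\ell$ gives
\[
Q(f)+\frac{\pi^2}{\ell^2}\int_\HH f^2\dL\ge0 .
\]
For a co-Zermelo problem, the choice $f=\psi$ and (\ref{Qpsi}) yield
\[
2\pi\chi(M)+\int_M\Om^2\,dV_g\ \le\ \frac{\pi^2}{\ell^2}\int_M\Big(1+\frac{|\up|^2}{2}\Big)dV_g .
\]
For $\up=0$ this is the Berger--Green inequality on surfaces. On a torus with a drift that is not closed, it is an explicit upper bound for the time before which some extremal must reach a conjugate point.

\begin{thebibliography}{99}

\bibitem{AS} A.~A. Agrachev and Yu.~L. Sachkov, \emph{Control Theory from the Geometric Viewpoint}, Springer, 2004.

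\bibitem{AZ} H. Akbar-Zadeh, Sur les espaces de Finsler \`a courbures sectionnelles constantes, \emph{Acad. Roy. Belg. Bull. Cl. Sci.} 74 (1988), 281--322.

\bibitem{Amb} V. Ambarzumian, \"Uber eine Frage der Eigenwerttheorie, \emph{Z. Phys.} 53 (1929), 690--695.

\bibitem{AMT} V. Assenza, J. Marshall Reber and I. Terek, Magnetic flatness and E. Hopf's theorem for magnetic systems, arXiv:2404.17726.

\bibitem{BRS} D. Bao, C. Robles and Z. Shen, Zermelo navigation on Riemannian manifolds, \emph{J. Differential Geom.} 66 (2004), 377--435.

\bibitem{Bialy} M. Bialy, Rigidity for periodic magnetic fields, \emph{Ergodic Theory Dynam. Systems} 20 (2000), 1619--1626.

\bibitem{EM} J. Echevarr\'ia Cuesta and J. Marshall Reber, Thermostats without conjugate points, arXiv:2501.01923.

\bibitem{GZ} J. Ge and S. Zhang, Conjugate radius of open manifolds, arXiv:2605.28379.

\bibitem{Green58} L.~W. Green, A theorem of E. Hopf, \emph{Michigan Math. J.} 5 (1958), 31--34.

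\bibitem{Green63} L.~W. Green, Auf Wiedersehensfl\"achen, \emph{Ann. of Math.} 78 (1963), 289--299.

\bibitem{Hopf} E. Hopf, Closed surfaces without conjugate points, \emph{Proc. Nat. Acad. Sci. U.S.A.} 34 (1948), 47--51.

\bibitem{Mat} M. Matsumoto, On Finsler spaces with Randers' metric and special forms of important tensors, \emph{J. Math. Kyoto Univ.} 14 (1974), 477--498.

\bibitem{PSU} G.~P. Paternain, M. Salo and G. Uhlmann, Spectral rigidity and invariant distributions on Anosov surfaces, arXiv:1208.4943.

\bibitem{Serres} U. Serres, On Zermelo'-like problems: a Gauss-Bonnet inequality and a E. Hopf theorem, arXiv:0706.1366.

\end{thebibliography}

\end{document}
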